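# Noiseless Knowledge Transfer from Randomly Partitioned Private Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on sensitive records can be withheld and used as "teachers" that vote on labels for a public "student." In the PATE approach, the teachers see disjoint blocks of the data. Their vote is perturbed, because a single teacher could otherwise decide it.

We ask whether the perturbation is needed when the partition is random and secret. With enough teachers, it is not. Suppose that $n$ teachers, each holding at least three records, vote among $m$ classes, and that the partition is refreshed between queries. Then the exact winners of $T$ adaptively chosen votes are $(\varepsilon,\delta)$-differentially private once $n\gtrsim m^2T\log(1/\delta)/\varepsilon^2$. This holds for every training algorithm and every dataset, and it suffices to train $O(n)$ teachers once.

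For independently drawn partitions, the bound is tight in all its parameters. We also determine exactly which block sizes work. For two classes and even block sizes, we find the sharp asymptotic privacy cost of a query.

## 1 Introduction

A model trained on medical or personal records can disclose them, and many training algorithms are too complicated to analyze directly. Papernot et al. (2017) addressed both problems with *Private Aggregation of Teacher Ensembles* (PATE). The data is divided into disjoint blocks, a teacher is trained on each, and a student learns from the teachers' plurality vote. One record affects only one teacher. That teacher may be pivotal, so PATE adds Laplace noise to the vote counts.

The analysis of PATE treats the partition as fixed. A curator who shuffles the records before dividing them has a second source of randomness, for which the analysis gives no credit. This paper asks whether that source is sufficient by itself: *is the ordinary, unperturbed plurality vote already differentially private?*

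There are reasons for doubt. The adversary knows every other record, and every record is used exactly once, so the votes are not independent. If each teacher holds one record, shuffling need not affect the tally at all. With larger blocks, a training algorithm can fix the parity of a count. The existing noise-free guarantee for bagging (Liu et al., 2021) is vacuous when the whole dataset is used.

Nevertheless, the answer is yes. No training algorithm can keep a close vote insensitive to the partition, provided that blocks contain at least three records. Our contributions are as follows:

- We prove that $O(m^2T\log(1/\delta)/\varepsilon^2)$ teachers make $T$ noiseless labels private (Theorem 5). For each fixed query, the label has exactly the distribution produced by the non-private ensemble.
- We compute the worst-case moments accountant for two classes and even block sizes. Its limiting form is about $7.42\,\lambda(\lambda+1)/n$ per query (Theorem 6).
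- We prove a matching lower bound on the number of teachers, including the quadratic dependence on the number of classes (Theorem 7).
- We show that blocks of two records suffice if and only if $m\le3$. Blocks of one record never suffice, and one partition cannot safely serve even two queries (Theorem 8).

Section 5 discusses related work.

## 2 Private voting on a secret partition

### 2.1 The ensemble of teachers

**Data partitioning and teachers:** The dataset has $ns$ records, where $n$ is even. It is partitioned uniformly at random into $n$ blocks of size $s$. The same training algorithm is run on each block. The algorithm is arbitrary, and it may use independent coins on different blocks. We call $(s,m)$ *admissible* if $s\ge3$, or if $s=2$ and $m\le3$.

**Aggregation:** On a query $x$, let $n_j(x)$ be the number of teachers voting for class $j\in[m]$. The answer is
$$f(x)=\arg\max_j n_j(x),$$
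with ties going to the smallest label. Nothing else is released.

### 2.2 Answering the student's queries

We can draw a new partition for every query. This is natural for nearest-neighbor or in-context teachers, but expensive for teachers that need training. The following construction avoids retraining.

**Chunks:** We view a block as a union of a few *chunks* of records.

- If $m\le3$ and $s$ is even, a block consists of two chunks of size $s/2$.
- Otherwise, if $3$ divides $s$, it consists of three chunks of size $s/3$.
- In the remaining cases, write $s=3u+r$ with $r\in\{4,5\}$. A block consists of $r$ single-record chunks of one *kind* and, if $u>0$, three chunks of size $u$ of a second kind.

Outside the first case, a block has at least three chunks of each kind that occurs.

**Pools:** At set-up, we shuffle the records, cut them into chunks, and deal the chunks into $n/2$ *pools*. Each pool receives two blocks' worth of each kind. A *split* of a pool is an ordered division into two blocks. In the three cases above, a pool has $J=6$, $J=20$ and $J\le5040$ splits. We train a teacher on every block of every pool, which makes $Jn/2$ teachers.

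**Queries:** For each query, every pool independently picks a uniform split, and the resulting $n$ teachers vote. By symmetry, their blocks form a uniformly random partition of the dataset.

In the *pooled* version, the set-up is performed once. In the *redrawn* version, it is repeated for every query, so the partitions are independent.

## 3 Privacy analysis of the approach

We show that many pools behave as independent fair coins, and that these coins hide any one vote. Omitted proofs are in Appendix A. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 3.1 Preliminaries

Two datasets are *neighbors* if one is obtained from the other by replacing a record.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(d)\in S]\le e^\varepsilon\Pr[\mathcal M(d')\in S]+\delta$ for all neighbors $d,d'$ and all events $S$.

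**Definition 2.** The *moment* of order $\lambda>0$ of two laws $P,Q$ is $\alpha(\lambda)=\log\sum_jP_j(P_j/Q_j)^\lambda$.

We use two properties of moments (Abadi et al., 2016). Upper bounds on them add under adaptive composition. Moreover, $P(S)\le e^\varepsilon Q(S)+e^{\alpha(\lambda)-\lambda\varepsilon}$ for every event $S$.

A noiseless answer can be possible on one dataset and impossible on its neighbor. For the analysis only, we therefore replace a law $P$ on $[m]$ by its *smoothing with floor $\theta$*,
$$\tilde P_j=(1-m\theta)P_j+\theta.$$
This changes $P$ by at most $m\theta$ in total variation, which we later charge to $\delta$.

Fix neighbors $d,d'$ and a query. Draw training coins in advance for every set of $s$ positions, so that every possible block has a definite vote. Call the pool containing the differing position *special*, and call the other pools and their blocks *ordinary*.

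The *side information* consists of the training coins, the set-up, and the splits chosen in the special pool. It has the same law under $d$ and $d'$.

### 3.2 Switches: a building block for the analysis

Our first lemma gives concentration. It is an instance of the Brascamp–Lieb inequalities for permutations of Carlen, Lieb and Loss (2006) and Barthe et al. (2011).

**Lemma 1.** *Deal items of one or two kinds uniformly into groups $G_1,\dots,G_g$ that have identical slots. For any bounded function $h$ of a group's contents, possibly using independent coins,*
$$\mathbb E\,e^{\sum_i h(G_i)}\le\big(\mathbb E\,e^{2h(G_1)}\big)^{g/2}.$$

Consequently, the square root of any Chernoff bound for $g$ independent groups is valid for the deal.

The second lemma says how well fair coins hide a unit shift. Let $\psi(x)=x\sqrt{\log(e/x)}$. This function is increasing and concave on $[0,1]$.

**Lemma 2.** *Let $A'\subseteq A\subseteq\{0,1\}^K$. Suppose that changing any single $0$ to $1$ in a point of $A$ gives a point of $A'$. Then, under the uniform measure,*
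$$\Pr[A]-\Pr[A']\le 3\psi(\Pr[A])/\sqrt K.$$

It remains to find coins that push the vote in the required direction.

**Definition 3.** A *$j$-switch* in a pool is a pair of splits, called *low* and *high*, such that the high split has more votes for $j$. Its *companion* is the label other than $j$, if any, that also has more votes in the high split.

A split casts only two votes, so there is at most one companion, and it gains exactly one vote. Hence moving from low to high never decreases $n_j-n_k$. It increases $n_j-n_k$ for every $k\ne j$ other than the companion.

Condition on the training coins, the chunks, and the special pool with its split. The remaining chunks are then dealt uniformly into $n-2$ ordinary blocks. Let $p_j$ be the probability that an ordinary block votes $j$, and call $j$ a *contender* if $p_j\ge0.9/m$. Let $w(j,D)$ be the probability that an ordinary pool has a $j$-switch with no companion in $D$.

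**Lemma 3.** *Let $(s,m)$ be admissible, $n\ge Cm^2$ and $\max_jp_j\le2/3$. Suppose that there are at least two contenders, and let $a$ be one of them.*

1. *If the other contenders $j$ are listed in increasing order of $w(j,\{a\})$, then the $i$th satisfies $w(j,\{a\})\ge ci/m^2$.*
2. *The other contenders can be divided into two sets $D_1,D_2$, possibly empty, such that $w(a,D_1)$ and $w(a,D_2)$ are at least $c/m^2$.*

This is the only place where admissibility is needed. The factor $i$ in the first part avoids a loss of $\log m$ below.

### 3.3 Privacy of the noiseless vote

**Theorem 4.** *There are absolute constants $c_0,C>0$ with the following property. Let $(s,m)$ be admissible, $n\ge Cm^2\log m$ and $\theta=e^{-c_0n/m^2}$. Fix any training algorithm, neighbors and query. With probability at least $1-\theta$ over the side information, the conditional laws of the two answers, smoothed with floor $\theta$, satisfy*
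$$\alpha(\lambda)\le C\,\frac{m^2}{n}\,\lambda(\lambda+1)\qquad\text{for all }\lambda>0.$$

**Theorem 5.** *Let $(s,m)$ be admissible, $0<\varepsilon\le1$ and $0<\delta\le1/m$. If*
$$n\ \ge\ C\,\frac{m^2\,T\log(1/\delta)}{\varepsilon^2},$$
*then, for every training algorithm, the answers to $T$ adaptively chosen queries are $(\varepsilon,\delta)$-differentially private. This holds for both the pooled and the redrawn versions.*

*Proof.* Fix the student's coins. Its possible queries form a tree with fewer than $m^T$ nodes. Except with probability $m^T\theta$, the side information satisfies Theorem 4 at every node.

Condition on such side information. The rounds use independent splits, so the transcript with smoothed answers has $\alpha(\lambda)\le\rho\lambda(\lambda+1)$, where $\rho=O(Tm^2/n)\le\varepsilon/4$. Take $\lambda=\varepsilon/(4\rho)$. Undoing the smoothing and the conditioning gives privacy with additive term
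$$e^{-\varepsilon^2/(8\rho)}+(1+e)Tm\theta+m^T\theta.$$
Since $\log m\le\log(1/\delta)$, this is at most $\delta$ when $C$ is large. ∎

A student trained on these answers and on public data inherits the guarantee, even if its parameters are published.

## 4 Evaluation of the bounds

We now examine how precise this analysis is and which of its hypotheses are necessary. The proofs are in Appendices B and C.

### 4.1 The exact cost of a binary query

**Theorem 6.** *Let $m=2$ and fix $\lambda>0$. Consider the unconditional law of one answer, smoothed with floor $n^{-3}$. Let $\alpha_n(\lambda)$ be the supremum of its moment over all even $s$, training algorithms, neighbors and queries. Then*
$$\lim_{n\to\infty}n\,\alpha_n(\lambda)=\frac{4(3+2\sqrt2)}{\pi}\,\lambda(\lambda+1).$$

This is the cost that a tied vote would incur if Gaussian noise of standard deviation $\frac{\sqrt2-1}{2}\sqrt n$ were added to $n_1$ before comparing it with $n/2$. The extremal teacher holds two bits and votes for their conjunction.

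For $T=100$ redrawn queries and $\delta=10^{-5}$, the limiting formula gives $\varepsilon\approx14.7$ at $n=250$ and $\varepsilon\approx2.8$ at $n=5000$. These figures indicate scale and are not finite-$n$ guarantees.

### 4.2 The number of teachers

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $s\ge1$, $m\ge2$, $n\ge1/c$, $\varepsilon\le c$ and $0<\delta\le\varepsilon^2$. If $T$ noiseless votes on independent partitions are $(\varepsilon,\delta)$-differentially private for every training algorithm, then*
$$n\ \ge\ c\,\frac{m^2\,T\log(1/\delta)}{\varepsilon^2}.$$

Independent votes would give each leading count a variance of order at least $n/m$. The proof shows that a partition can reduce the variance of the decisive margin to $O(n/m^2)$.

### 4.3 When the partition is not enough

**Theorem 8.** *In each setting below, there is a training algorithm for which $(\varepsilon,\delta)$-differential privacy forces the stated bound on $\delta$, however large $\varepsilon$ is.*

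| | Setting | Queries | Necessary condition |
|---|---|---|---|
| (a) | $s=1$ | one | $\delta\ge1$ |
| (b) | $s=2$, $m\ge4$, $n$ large | one | $\delta\ge c$ |
| (c) | the same $n$ teachers vote every time | two, fixed | $\delta\ge1/\sqrt{2n}$ |
| (d) | the same $n$ teachers vote every time | $O(\log n)$, adaptive | $\delta\ge1-1/n$ |

Rows (a) and (b) cover every inadmissible pair $(s,m)$. Rows (c) and (d) show that the noise cannot simply be deleted from the original PATE pipeline.

Hard votes also matter. If teachers report their blocks' class frequencies and these are summed, the result does not depend on the partition.

## 5 Discussion and related work

PATE belongs to the sample-and-aggregate framework of Nissim, Raskhodnikova and Smith (2007). Later work improved its aggregator (Papernot et al., 2018), studied its sample complexity (Dwork and Feldman, 2018; Bassily, Thakkar and Thakurta, 2018), and applied noisy voting to in-context learning (Wu et al., 2024). Jordon, Yoon and van der Schaar (2019) use several partitions at once. All of these methods randomize the aggregation.

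The closest noise-free result we know is that of Liu, Jia and Gong (2021). For $n$ disjoint blocks of size $s$ sampled from $N$ records, they obtain $\delta=ns/N$. Their guarantee covers the trained models themselves and is tight in that setting. For a full partition it gives $\delta=1$. Releasing only the winner brings $\delta$ down to $e^{-cn/m^2}$ at $\varepsilon=1$.

Liu, Lu, Xia and Zikas (2020) study noiseless voting under distributional privacy, where the ballots are random and unknown to the adversary. Our dataset is arbitrary, so the randomness of the tally has to be proved.

Several of our tools have precedents. Privacy from sums of coins goes back to Dwork et al. (2006). Conditioning a combinatorial distribution until independent coins remain is standard in anticoncentration; see Kwan, Sudakov and Tran (2019). Kupavskii and Popova (2025) describe families whose intersection with a random partite matching is almost constant. Lemma 3 is also related to the Friedgut–Kalai–Naor theorem on the slice (Filmus, 2016). The additional difficulty here is that a label must move against all of its rivals.

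Added noise remains preferable when queries are numerous. Gaussian noise of scale $\sigma$ supports on the order of $\sigma^2$ queries at fixed $(\varepsilon,\delta)$. Theorems 5 and 7 say that the partition is worth $\sigma=\Theta(\sqrt n/m)$. The constant in our general upper bound is large and is not intended for deployment.

## 6 Conclusions

Partitioning limits each record's influence to one vote. When the partition is secret and refreshed, it also hides that vote, whatever algorithm trains the teachers. We have determined the block sizes for which this happens and the order of the number of teachers required.

The guarantee needs a curator who can shuffle the records, so it does not cover data that arrives already divided among institutions. Good finite-sample constants, and sharp constants for more than two classes, remain open.

## A Missing details on the analysis

### Proof of Lemma 1

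We follow the semigroup argument of the authors cited with the lemma. By Jensen's inequality, we may average over any coins first and assume that $h$ is deterministic.

Let $\tau$ range over transpositions of two items of the same kind, and set $\mathcal Lu=\sum_\tau(u\circ\tau-u)$. The function $u_i=e^{t\mathcal L}e^{2h(G_i)}$ is positive and depends only on $G_i$. Put $F=\prod_i\sqrt{u_i}$.

A transposition changes at most two groups. The AM–GM inequality therefore gives
$$\frac{F\circ\tau}{F}-1\le\frac12\sum_i\Big(\frac{u_i\circ\tau}{u_i}-1\Big).$$
Summing over $\tau$ yields $\mathcal LF\le\partial_tF$. Since $\mathbb E\,\mathcal LF=0$, the expectation $\mathbb EF$ is nondecreasing in $t$. Its values at $t=0$ and $t=\infty$ are the two sides of the lemma. ∎

### Proof of Lemma 2

Let $Z=\frac1K\sum_i(2\xi_i-1)$ for uniform $\xi\in\{0,1\}^K$. Every upward edge of the cube that starts in $A$ ends in $A'$. Counting edges gives
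$$\mathbb E[1_A(1-Z)]\le\mathbb E[1_{A'}(1+Z)].$$
Thus $\Pr[A]-\Pr[A']\le\mathbb E[1_AZ]+\mathbb E[1_{A'}Z]$.

For any nonempty event $E$, Jensen's inequality gives $e^{t\mathbb E[Z\mid E]}\le e^{t^2/(2K)}/\Pr[E]$. Optimizing $t$ yields $\mathbb E[1_EZ]\le\sqrt{2/K}\,\psi(\Pr[E])$. Apply this to $A$ and $A'$. ∎

### Proof of Lemma 3

**Structure in the absence of switches.** Fix labels $j\ne k$. Call a $j$-switch *useful* if $k$ is not its companion. Let $V$ be the set of chunks of some disjoint blocks, two of which vote $j$. Suppose that no pool formed from $V$ has a useful switch. We establish three facts about blocks in $V$.

*(i) If two disjoint blocks vote $j$, then so does every block in their union.* Otherwise their union has a $j$-switch without a companion.

Let $S\subseteq V$ be maximal among the sets that contain the two given $j$-blocks and in which every block votes $j$. It holds at least two blocks' worth of each kind. So for any block $B$ and any $y\in S\setminus B$, some block in $S\setminus B$ contains $y$.

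*(ii) A block votes $j$ only if it lies in $S$.* Suppose that some $j$-block contains $x\notin S$. Let $B^*\subseteq S\cup\{x\}$ be any block containing $x$. Among the $j$-blocks containing $x$, choose $B$ to maximize $|B\cap B^*|$.

If $B\ne B^*$, choose $y\in B^*\setminus B$ and $z\in B\setminus B^*$ of the same kind. Apply (i) to $B$ and a block in $S\setminus B$ containing $y$. Then $B-z+y$ votes $j$, contrary to the choice of $B$. Hence every such $B^*$ votes $j$, contrary to the maximality of $S$.

*(iii) Let $B$ have at least two chunks outside $S$. Obtain $B'$ by replacing one of them, $z$, with some $y\in S\setminus B$ of the same kind. Then $B$ votes $k$ and $B'$ does not.* Take a block $A\subseteq S\setminus B$ containing $y$. By (ii), the split $(A,B)$ has one vote for $j$, and $(A-y+z,B')$ has none. This switch must have companion $k$, which gives the claim.

**At least three chunks of each kind.** Take five disjoint blocks, exactly two of which vote $j$. We claim that their chunks contain a useful switch. If not, the three other blocks supply distinct chunks $x_1,x_2,x_3\notin S$. Some block $B$ contains all three. Replace $x_3$ by a chunk of $S\setminus B$ to obtain $B'$. Applying (iii) to $B$ shows that $B'$ does not vote $k$. Applying (iii) to $B'$ shows that it does, a contradiction.

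Now let $k$ be a contender, and let $I$ be a nonempty set of other contenders with $p(I):=\sum_{j\in I}p_j\le2/3$. Merge $I$ into one label. Five independent uniform blocks are disjoint with probability $1-O(1/n)$. Hence, among five specified ordinary blocks, exactly two vote in $I$ with probability at least
$$p(I)^2/27-O(1/n)\ge p(I)^2/30.$$

A useful switch for the merged label gives no extra vote to $k$ and gives an extra vote to some $j\in I$. It is therefore a useful $j$-switch. The slots of five blocks form boundedly many pools, each distributed as an ordinary pool. A union bound gives
$$\sum_{j\in I}w(j,\{k\})\ge c\,p(I)^2.\tag{1}$$

**Two chunks and $m\le3$.** Here it suffices to prove $w(j,\{k\})\ge c$ for distinct contenders $j,k$, since this implies (1). Suppose that four disjoint blocks vote $j,j,k,k$ and that their eight chunks contain no useful switch.

At least two chunks lie outside $S$. By (ii) and (iii), pairs outside $S$ vote $k$, while pairs with one chunk in $S$ vote for a third label $o$. For $m=2$ this is impossible. For $m=3$ it forces $|S|=|V\setminus S|=4$. Then exactly $9$ matchings of the eight chunks give votes $j,j,k,k$, and $24$ give $o,o,o,o$.

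It follows that the chunks of four ordinary blocks contain a useful switch with probability at least
$$6p_j^2p_k^2-\tfrac{9}{24}p_o^4-O(1/n),$$
where $p_o=0$ if $m=2$. Since $p_j,p_k\ge0.3$ and $p_o\le0.4$, this is at least $0.03$. The same union bound gives $w(j,\{k\})\ge c$.

**Part 1.** Among the first $i$ listed contenders, let $I$ consist of the $\max(1,\lfloor i/2\rfloor)$ with the smallest $p_j$. Then $0.9|I|/m\le p(I)\le2/3$. By (1), the $i$th weight is at least $c|I|/m^2$, and $|I|\ge i/3$.

**Part 2.** Let $t$ be the expected number of $a$-switches in an ordinary pool, and let $t_k$ be the expected number with companion $k$. By (1), $t-t_k\ge c/m^2$ for every other contender $k$.

Assign these contenders one at a time to whichever of $D_1,D_2$ has the smaller total of $t_k$. The final totals differ by at most $\max_kt_k$. Hence
$$t-\sum_{k\in D_\ell}t_k\ge\tfrac12\big(t-\max_kt_k\big)\ge c/m^2\qquad(\ell=1,2).$$
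A pool has at most $J^2$ switches, so the claim follows. ∎

### Proof of Theorem 4

Put $\mu=m/\sqrt n$ and condition as in Section 3.2. Let the affected teacher vote $a$ on $d$ and $b$ on $d'$. Let $Y$ be the count vector of the other $n-1$ teachers. The two answers are the winners of $Y+e_a$ and $Y+e_b$.

First suppose that $\max_jp_j\le2/3$. Write $W(\cdot)$ for the winner among the contenders.

**Finding the coins.** If $a$ is not a contender, or is the only one, then $W(Y+e_a)=W(Y)$ and no coins are needed for $a$. Otherwise, consider the pairs $(j,D)$ supplied by Lemma 3: these are $(j,\{a\})$ for the other contenders $j$, together with $(a,D_1)$ and $(a,D_2)$. Do the same for $b$.

For each pair $(j,D)$, fix one $j$-switch with no companion in $D$ in every possible pool that has one. Call a pool *active* for $(j,D)$ if its chosen split belongs to that switch. An ordinary pool is active with probability $2w(j,D)/J$.

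Let $\mathcal B$ be the event that some pair has fewer than half its expected number of active ordinary pools, or that some non-contender gets at least $0.95n/m$ ordinary votes. By Lemma 1 and $n\ge Cm^2\log m$,
$$\Pr[\mathcal B]\le\eta^2,\qquad\text{where }\eta=e^{-c_1/\mu^2}$$
for an absolute constant $c_1>0$. By Markov's inequality, with probability at least $1-\eta$ the pools satisfy $\Pr[\mathcal B\mid\text{pools}]\le\eta$. Fix such pools.

The overall winner has at least $n/m$ votes. Outside $\mathcal B$, it is therefore a contender on both datasets.

**Shifting the thresholds.** For a pair $(j,D)$ and integers $t_k$, let
$$A=\{Y_j-Y_k\ge t_k\text{ for all contenders }k\ne j\}.$$
Define $A'$ by increasing $t_k$ by one for each $k\in D$.

Given the set of active pools and the splits of all other pools, the active pools are independent fair coins. Moving any one from low to high maps $A$ into $A'$. Lemma 2 and the concavity of $\psi$ give
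$$0\le\Pr[A]-\Pr[A']\le\frac{C\psi(\Pr[A])}{\sqrt{n\,w(j,D)}}+\eta.\tag{2}$$

For $j\ne a$, one such step with $D=\{a\}$ takes $\{W(Y)=j\}$ to $\{W(Y+e_a)=j\}$. For $j=a$, two steps with $D_1$ and $D_2$ take $\{W(Y+e_a)=a\}$ to $\{W(Y)=a\}$.

Rank the labels with $a$ first, then the other contenders in the order of Lemma 3, then the rest. If no coins were needed for $a$, use any ranking. Form the corresponding ranking for $b$, and let $r_j$ be the smaller of the two ranks of $j$. Then $\sum_j2^{-r_j}\le2$.

Consider five laws in sequence: the law $P$ of the answer on $d$, the laws of $W(Y+e_a)$, $W(Y)$ and $W(Y+e_b)$, and the law $Q$ of the answer on $d'$. By (2) and Lemma 3, consecutive laws $U,V$ satisfy
$$|U_j-V_j|\le C_1\mu\,r_j^{-1/2}\,\psi(\max(U_j,V_j))+2\eta.\tag{3}$$

If instead some $p_j>2/3$, let $\mathcal B$ be the event that $j$ gets at most $n/2$ ordinary votes. Both answers equal $j$ outside $\mathcal B$. The same use of Lemma 1 and Markov's inequality then gives (3) directly for $P,Q$, with any ranking.

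**Bounding the moments.** Choose $c_0<c_1/2$ small, and then choose the constant in $n\ge Cm^2\log m$ large. We can ensure that
$$m\theta\le\tfrac12,\qquad 2\eta\le\theta\mu/\sqrt m,\qquad (C_1+1)\mu\sqrt{\log(e/\theta)}\le\tfrac1{10}.$$
Let $x=\max(\tilde U_j,\tilde V_j)\ge\theta$. By (3) and the concavity and monotonicity of $\psi$,
$$\frac{|\tilde U_j-\tilde V_j|}{x}\le(C_1+1)\mu\sqrt{\frac{\log(e/x)}{r_j}}\le\frac1{10}.$$
All the smoothed probabilities of $j$ are thus within a factor of two. Summing along the sequence, we find that $L_j=\log(\tilde P_j/\tilde Q_j)$ satisfies
$$|L_j|\le C_2\mu\sqrt{\log(e/\tilde P_j)/r_j}.$$

For $r\ge1$ and $0\le x\le1$ we have $x^{1-1/(2r)}\le2x+2^{-r}$, as one sees by comparing $x$ with $4^{-r}$. Therefore, under $\tilde P$,
$$\mathbb E\exp\frac{L^2}{2C_2^2\mu^2}\le\sqrt e\sum_j\tilde P_j^{\,1-1/(2r_j)}\le4\sqrt e.$$
So $L$ is sub-Gaussian at scale $O(\mu)$, which gives $\log\mathbb Ee^{\lambda(L-\mathbb EL)}\le C\mu^2\lambda^2$ for all real $\lambda$. Since $\mathbb Ee^{-L}=1$, taking $\lambda=-1$ shows that $\mathbb EL\le C\mu^2$. Hence $\alpha(\lambda)\le C\mu^2\lambda(\lambda+1)$. ∎

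## B Appendix: The constant for two classes

Let $G$ be a graph on $2M$ vertices with edge density $p$. Let $q$ be the degree of a uniform vertex divided by $2M-1$. Let $X$ count the edges of $G$ in a uniform perfect matching of the complete graph. We use two published results.

- **Normal approximation** (Goldstein and Rinott, 2003; Ghosh, 2009, equation (5) and Theorem 2.1). We have
$$\operatorname{Var}X=M\,(p+p^2-2\,\mathbb Eq^2)+O(1).\tag{4}$$
If $\operatorname{Var}X\ge cM$, then the standardized $X$ converges to a standard normal as $M\to\infty$.
- **Squared degrees** (Ahlswede and Katona, 1978). For given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-complete graph or the complement of one. A quasi-complete graph consists of a clique, one vertex joined to part of it, and isolated vertices. In particular, $p\to1/2$ implies $\mathbb Eq^2\le2^{-3/2}+o(1)$.

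Together these show that, when $p\to1/2$,
$$\operatorname{Var}X\ge(V_*-o(1))M,\qquad V_*=\frac{3-2\sqrt2}{4}.\tag{5}$$
Below, $\varphi$ and $\Phi$ are the standard normal density and distribution function.

### Proof of Theorem 6

**Reduction to a point probability.** The quantity $e^{\alpha(\lambda)}$ is jointly convex in the two laws. For the upper bound we may therefore condition as in Section 3.2. Join two ordinary chunks if their union votes $1$. The number $X$ of ordinary votes for $1$ is the matching statistic above, with $M=n-2$.

Unless the two answers coincide, their events of answering $1$ are $\{X\ge k\}$ and $\{X\ge k+1\}$, in some order, where $k=n/2+O(1)$. Put
$$\Delta=\Pr[X=k],\qquad y=\min(\Pr[X\ge k],\Pr[X\le k])+n^{-3}.$$
If $p\notin[0.45,0.55]$, Lemma 1 gives $\Delta\le e^{-cn}$. Otherwise, average (2) over the pools, once for each label. In both cases, $\Delta\le C\psi(y)/\sqrt n=o(y)$.

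The smaller smoothed probability is thus $(1+o(1))y$ on both datasets. A Taylor expansion gives, uniformly,
$$\alpha(\lambda)=(1+o(1))\,\frac{\lambda(\lambda+1)}2\cdot\frac{\Delta^2}{\tilde P_1\tilde P_2}.\tag{6}$$

Take any sequence of instances, passing to subsequences as needed. If $y\to0$, then $n\alpha(\lambda)=O(y\log(e/y))\to0$.

Otherwise, assume that $y$ is bounded below. Lemma 1 forces $p\to1/2$. Write $\sigma^2=\operatorname{Var}X$. By (5) and the normal approximation, we may assume that $(k-\mathbb EX)/\sigma$ tends to a finite $z$. Then $\tilde P_1\tilde P_2\to\Phi(z)\Phi(-z)$. We claim that
$$\limsup\sqrt n\,\Delta\le\varphi(z)/\sqrt{V_*}.\tag{7}$$

**A local limit bound.** Given the pools, their contributions to $X$ are independent. A pool has three equally likely unordered splits. If two of their counts differ by $\ell\in\{1,2\}$, the squared modulus of the pool's characteristic function is at most $1-\frac29(1-\cos\ell t)$. Lemmas 1 and 3 therefore give
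$$|\mathbb Ee^{itX}|\le e^{-cn\operatorname{dist}(t,\pi\mathbb Z)^2}+e^{-cn}.\tag{8}$$

Call a pool *odd* if two of its counts differ by $1$. Suppose first that the probability of an odd pool is bounded below. Then (8) holds on $[-\pi,\pi]$ with $|t|$ in place of the distance, and with $c$ depending on that lower bound. Fourier inversion, the normal approximation and dominated convergence give $\sigma\Delta\to\varphi(z)$. Now (7) follows from (5).

Suppose instead that the probability of an odd pool tends to zero. The inversion formula for $\Pr[X\in\{k,k+1\}]$ contains the factor $1+e^{-it}$, which vanishes at $\pm\pi$. By (8), the range $\pi/2\le|t|\le\pi$ contributes $O(1/n)$. Hence $\sigma\Pr[X\in\{k,k+1\}]\to2\varphi(z)$.

In this case the variance is larger. Let $\chi(u,v)$ be $1$ on edges and $-1$ otherwise, and let $\bar\chi(u)=\mathbb E_v\chi(u,v)$. Since almost no pool is odd, four independent uniform vertices satisfy
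$$\chi(u,v)\chi(u',v')=\chi(u,v')\chi(u',v)$$
with probability $1-o(1)$. Average over $u',v'$ and use $\mathbb E\chi\to0$. This gives $\mathbb E|\bar\chi(u)\bar\chi(v)|\to0$, so $q\to1/2$ in probability. By (4), $\sigma^2/n\to1/4$.

Thus $\limsup\sqrt n\,\Delta\le4\varphi(z)$. Since $4<2(1+\sqrt2)=V_*^{-1/2}$, (7) holds again.

**The upper bound.** The square $[-|z|,|z|]^2$ lies in the disc of radius $\sqrt2|z|$. Comparing their Gaussian measures gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$, or equivalently $\varphi(z)^2\le\frac2\pi\Phi(z)\Phi(-z)$. With (6) and (7), this yields
$$\limsup n\,\alpha_n(\lambda)\le\frac{\lambda(\lambda+1)}{\pi V_*},$$
which is the stated constant.

**Attainment.** Take $s=2$. One record is a special symbol that dictates its teacher's vote, namely $1$ on $d$ and $2$ on $d'$. The other records are bits, of which $\lfloor\sqrt2\,n\rfloor$ equal one. A teacher holding two bits votes $1$ exactly when both equal one.

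Under every conditioning, $G$ is a clique on a fraction $2^{-1/2}+O(1/n)$ of the vertices. So $z=0$, $\sigma^2/n\to V_*$, and odd pools have probability bounded below. After averaging, both answer probabilities tend to $1/2$, and their difference is asymptotic to $\varphi(0)/\sqrt{nV_*}$. The expansion (6) gives equality. ∎

## C Appendix: Lower bounds

### Proof of Theorem 7

Put $v=n/m^2$. Assume first that $v\ge v_0$, a large absolute constant.

**Construction.** There are $R$ colored records, and the rest are blank. In dataset $d_i$, for $|i|\le v/4$, exactly $R/2+i$ records have color $1$ and $R/2-i$ have color $2$. Consecutive datasets are neighbors. A teacher holding exactly one colored record votes for its color. The remaining choices depend on $m$.

- If $m\ge100$, take $R=2\lceil8n/m\rceil$. Every other teacher votes uniformly in $\{3,\dots,m\}$.
- If $m<100$, take $R=2\lfloor n/8\rfloor$. Every other teacher votes uniformly in $\{1,2\}$.

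In both cases $\nu=R/n\le1/4$. Two given records share a block with probability at most $1/n$. So the margin $S=n_1-n_2$ has mean $2i\beta$, where $\beta\ge3/4$ is the probability that a given colored record is the only one in its block.

**Concentration.** We claim that $\mathbb Ee^{t(S-\mathbb ES)}\le e^{Cvt^2}$ for $|t|\le1/2$. For $m<100$, this follows from Lemma 1 and Hoeffding's lemma.

For $m\ge100$, write $S=2i-\sum_Bh(B)$. Here $h(B)$ is the color imbalance of $B$ if it has at least two colored records, and zero otherwise. A block has $r$ colored records with probability at most $\nu^r/r!$. Hence
$$\mathbb E[h^2e^{|h|}]\le\sum_{r\ge2}r^2e^r\nu^r/r!\le C\nu^2.$$
It follows that $\mathbb Ee^{2th}\le e^{2t\mathbb Eh+C\nu^2t^2}$. Lemma 1 and $n\nu^2=O(v)$ prove the claim.

Let $q_i$ be the probability of answer $1$ on $d_i$. For $0\le i\le v/4$, we obtain
$$q_{-i}\le e^{-ci^2/v},\qquad q_i\ge0.99-e^{-ci^2/v}.\tag{9}$$
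For the second bound with $m\ge100$, label $1$ must also beat the labels $3,\dots,m$. Its expected count is at least $6n/m$, and theirs are at most $2n/m$. By Lemma 1, it fails to do so with probability at most $me^{-cvm}\le0.01$.

**Testing.** Ask the same query $T$ times. Let $1\le k\le v/4$, with $Tk^2/v$ sufficiently large. We find two datasets within distance $2k$, and an event with probability at least $1/2$ on one and at most $e^{-cTk^2/v}$ on the other.

Choose $k_0=\Theta(\sqrt v)$ so that the exponential in (9) is at most $0.01$ for $i\ge k_0$.

If $k\ge k_0$, use $d_k,d_{-k}$ and the event that at least half the answers are $1$. Its probability is at least $1/2$ on $d_k$, by Markov's inequality. On $d_{-k}$ it is at most $(4q_{-k})^{T/2}\le q_{-k}^{T/4}$.

If $k<k_0$, note that $q_{k_0}-q_{-k_0}\ge1/2$. Some two indices at distance at most $k$ therefore have values of $q_i$ differing by at least $k/(6k_0)$. Compare the frequency of answer $1$ with their midpoint, and apply Hoeffding's inequality.

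**Conclusion.** Iterating the privacy inequality along at most $2k$ neighbors gives
$$\tfrac12\le e^{2k\varepsilon}\big(e^{-cTk^2/v}+\delta/\varepsilon\big).$$
Take $k=\lceil C(\varepsilon v/T+\sqrt{v/T})\rceil$, with $C$ large enough that $e^{2k\varepsilon-cTk^2/v}\le1/4$. For $v_0$ large and $\varepsilon$ small, we have $k\le v/4$.

Then $e^{2k\varepsilon}\ge\varepsilon/(4\delta)\ge\delta^{-1/2}/4$. Writing $y=\varepsilon^2v/T$, this gives $y+\sqrt y\ge c\log(1/\delta)$. Hence $y\ge c\log(1/\delta)$, as required.

Finally, suppose that $v<v_0$ and $n\ge4v_0$. Use only $m'=\lfloor\sqrt{n/v_0}\rfloor\ge2$ labels. Then $v_0\le n/m'^2\le4v_0$, and the bound just proved fails for small $\varepsilon$. Privacy for every training algorithm is therefore impossible in this case. ∎

### Proof of Theorem 8

**(a)** Each teacher votes for its record. A dataset with $n/2$ records of each of the labels $1,2$ always gives answer $1$. Replacing a $1$ by a $2$ always gives answer $2$.

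**(b)** Records are signs. A teacher votes $1$ on $(+,+)$, votes $2$ on $(-,-)$, and otherwise tosses a fair coin between $3$ and $4$. With $n-1$ plus signs, $n_2=n_1+1$ always holds, so answer $1$ is impossible.

With $n$ plus signs, $n_1=n_2$. By (4) and the normal approximation, $n_1$ is asymptotically normal with mean $n/4+O(1)$ and variance $n/16+O(1)$. Thus $n_1\ge n/4+\sqrt n$ with probability bounded below. Given this, Chebyshev's inequality shows that $n_3,n_4\le n_1$ with probability at least $1/2$. The answer is then $1$.

**(c)** Each teacher tosses a fair coin in $\{1,2\}$ during training and votes accordingly on both queries. The exception is a teacher holding a designated target record, which votes $1$ on the first query and $2$ on the second.

Without the target, the two answers always agree. With it, they differ with probability
$$\binom{n-1}{n/2-1}2^{-(n-1)}\ge\frac1{\sqrt{2n}}.$$

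**(d)** Each teacher draws a uniform $U\in[0,1]$ during training. On query $(t,b)$, it votes $1$ if $U\le t$ and $2$ otherwise. A teacher holding the target votes $b$ instead.

Using $b=2$, binary search finds $t_-<t_+$ with answers $2$ and $1$ respectively, and with $t_+-t_-\le n^{-3}$. This takes $\lceil3\log_2n\rceil$ queries. Except with probability $1/n$, no two of the values $U$ are within $n^{-3}$ of each other. In that case exactly $n/2-1$ teachers vote $1$ on $(t_-,2)$.

The further query $(t_-,1)$ then has answer $1$ if the target is present. It always has answer $2$ if the target is absent. ∎
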